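# Secondary Control of Lossy Microgrids without Time-Scale Separation: Limits of Linear Feedback and a Unanimity Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a lossless microgrid with quadratic costs, distributed averaging restores the frequency and equalizes marginal costs for every choice of gains. We ask whether a secondary layer can remain free of tuning when lines are lossy. We use phasor network models with inactive generation and line limits.

We first prove two impossibility results for linear control. No finite-dimensional linear time-invariant secondary controller, even a centralized one, meets both objectives and preserves the stability of every stable primary layer. For identical ideal inverters on a communication ring, every size-independent linear controller that meets both objectives on lossless networks is unstable on some radial network with arbitrarily small losses.

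We then give a nonlinear distributed controller that moves a common price only when all sources agree on the direction. It is locally exponentially stable at a regular equal-marginal-cost point if and only if the primary layer is. This holds for meshed networks with arbitrary resistance-to-reactance ratios, smooth costs with positive curvature, arbitrary smooth source dynamics with a droop steady state, and arbitrary bounded delays on a communication tree. With constant voltage magnitudes the controller has no parameter. With voltage dynamics it needs one margin, which depends only on static sensitivities. For ideal droop inverters at constant voltage we also give an explicit region of attraction.

## I. Introduction

An islanded microgrid must synchronize its sources, return their frequency to its nominal value, and divide the load economically. These tasks are traditionally assigned to primary, secondary, and tertiary layers, each slower than the one below. Choosing the speeds requires knowledge of a system that changes whenever a unit is connected.

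*Removing the Hierarchy in Lossless Networks:* Dörfler, Simpson-Porco, and Bullo [1] showed that the separation can be dropped. They combined cost-weighted droop with the distributed averaging proportional-integral (DAPI) controller of [2], and proved that the closed loop is stable, for all gains, exactly when droop alone is. Their analysis is local. It assumes a radial network, constant voltage magnitudes, ideal communication, and lines that become lossless after a rotation of the power measurements. They name the removal of these restrictions as future work.

*Extensions and their Limits:* Energy-function methods cover meshed networks [3], voltage dynamics [4], delays [5], and dissipative generator dynamics [6], for lossless or homogeneous lines. Simpson-Porco [7] allows general convex costs and a general stable primary layer, but requires sufficiently slow integrators. The recent survey [8] also analyzes secondary control through time-scale separation. The designs for lossy networks in [9], [10] come with sufficient conditions for particular source models. To our knowledge, the equivalence of primary and secondary stability has not been established for any tuning-free distributed controller on general lossy networks.

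*Contributions and Contents:* Section II introduces the model.

Section III shows that linear control cannot provide this equivalence. Theorem III.1 treats centralized controllers and general sources. Theorem III.2 treats identical ideal inverters on a communication ring, and covers DAPI and all its linear nearest-neighbor variants of any order. If such a controller is retuned for each size with bounded gains, its time scale must grow in proportion to the communication diameter (Corollary III.5).

Section IV contains the main result, Theorem IV.3: a nonlinear *unanimity controller* does provide the equivalence, locally around every regular dispatch point. Theorem IV.4 gives a region of attraction for ideal inverters at constant voltage. Section V works out an example, and Section VI states the remaining limitations.

Several ingredients have precedents.

- Spatially invariant models are a standard tool for proving limits of local feedback [11], and [12] finds size-dependent instabilities in consensus systems.
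- Lemma IV.1 is a power flow version of the Collatz–Wielandt inequalities [13].
- Lazy projection onto an interval that contains the optimum is used in online optimization [14].
- Minimum and maximum consensus serves as a stopping test for averaging in [15].
- Secondary control based on an estimate of the power imbalance appears in [16].

### Preliminaries and Notation

We write $\mathbf 1$ for the vector of ones, $|v|$ for the maximum norm, and $\operatorname{osc}v=\max_iv_i-\min_iv_i$. A *Laplacian* is a matrix with zero row sums and nonpositive off-diagonal entries; it need not be symmetric. Proper principal submatrices of an irreducible Laplacian are nonsingular, and its Schur complements are again irreducible Laplacians.

## II. Lossy Microgrids and their Control Objectives

### A. AC Circuits and Modeling Assumptions

The network is a connected graph with source buses $\mathcal V_I$ and load buses $\mathcal V_L$, and $n=|\mathcal V_I|\ge2$. Line $\{i,j\}$ has impedance $|z_{ij}|e^{\sqrt{-1}\varphi_{ij}}$ with $\varphi_{ij}\in(0,\pi/2]$, so its resistance-to-reactance ratio is $\cot\varphi_{ij}$. Bus $i$ has voltage magnitude $E_i$, angle $\theta_i\in\mathbb R$, and net demand $d_i\in\mathbb R$. The active power generated at bus $i$ is

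$$P_{{\rm e},i}=d_i+\sum_{j\sim i}\frac{E_i^2\cos\varphi_{ij}-E_iE_j\cos(\theta_i-\theta_j+\varphi_{ij})}{|z_{ij}|}.\tag{1}$$

The load equations are $P_{{\rm e},i}=0$ for $i\in\mathcal V_L$.

In the *decoupled model*, $E_i$ and $d_i$ are constant, and we work in the convex set

$$\Delta=\{\theta:\ |\theta_i-\theta_j|<\varphi_{ij}\text{ on every line}\}.$$

For lossless lines this is the usual bound $\pi/2$. On $\Delta$, each summand in (1) is strictly increasing in $\theta_i-\theta_j$, with positive derivative. Hence $\partial P_{\rm e}/\partial\theta$ is an irreducible Laplacian. Eliminating the load buses gives the *reduced Jacobian* $J$.

In the *coupled model*, the magnitudes are variables, the load equations include reactive power balance, and demands may depend smoothly on the local magnitude. Each source has a smooth static voltage law $r_i(E_i,Q_{{\rm e},i})=0$, such as voltage droop, where $Q_{{\rm e},i}$ is its reactive injection. In the decoupled model we set $r_i\equiv0$.

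### B. Primary Control

Source $i$ has a smooth cost $C_i:\mathbb R\to\mathbb R$ with $C_i''>0$. It measures its marginal cost $m_i=C_i'(P_{{\rm e},i})$ and receives a secondary input $\eta_i$. An *ideal droop inverter* obeys

$$\dot\theta_i=\beta(\eta_i-m_i),\qquad\beta>0.\tag{2}$$

For quadratic costs, this is the cost-weighted droop law of [1].

A *general source* is any smooth finite-dimensional system with input $\eta_i$ whose state determines its terminal voltage phasor. We require two properties:

- The interconnection is invariant under a common rotation of the angles.
- Equation (2) and $r_i=0$ hold in every synchronized steady state with constant inputs.

Inertia, measurement filters, and non-passive governors are all allowed.

### C. Secondary and Tertiary Objectives

The objectives are $\dot\theta_i\to0$ and the economic dispatch criterion of [1], namely equal marginal costs.

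**Definition 1 (Regular Dispatch Point).** A *dispatch point* with *price* $\lambda$ is a solution $(\theta^*,E^*)$ of the load equations at which $m_i=\lambda$ and $r_i=0$ for all sources. In the decoupled model it is *regular* if $\theta^*\in\Delta$. In the coupled model it is *regular* if the following hold:

(a) The Jacobian of the load equations with respect to the load-bus voltages is nonsingular.

(b) The load equations together with

$$m_i=\nu+\varepsilon_i,\qquad r_i=\zeta_i,\qquad i\in\mathcal V_I,\tag{3}$$

have a nonsingular Jacobian with respect to the voltages, modulo rotation, and $\nu$.

(c) The resulting local solution $\nu=\Lambda(\varepsilon,\zeta)$ has $\partial\Lambda/\partial\varepsilon_i<0$ at the origin for all $i$.

Condition (c) says that extra output from any source lowers the common price. In the coupled model we define the static sensitivity

$$K^*=\max_i\frac{|\partial\Lambda/\partial\zeta_i(0,0)|}{|\partial\Lambda/\partial\varepsilon_i(0,0)|}.$$

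Near a regular dispatch point, we eliminate the load buses and measure angles from one reference source. The *primary layer* is then a smooth system

$$\dot y=f(y,\eta),\tag{4}$$

and $m$ and $r$ are smooth functions of $y$. We assume that the dispatch point is realized by an equilibrium $y^*$ of (4) for $\eta=\lambda\mathbf 1$.

For ideal inverters in the decoupled model, the linearized dynamics matrix is $-\beta\operatorname{diag}(C_i'')J$. Thus $y^*$ is exponentially stable on every network, whatever its losses.

**Remark 1 (Penalty Factors).** With losses, equal marginal costs need not minimize the total cost. The optimality conditions contain the classical penalty factors. Known positive factors can be absorbed into the $C_i$; we do not address how to find them.

## III. Limitations of Linear Secondary Control Strategies

This section uses the decoupled model, linearized at a regular dispatch point. The symbols $\theta$, $\eta$, and $p$ denote deviations of angles, inputs, and injections. Sources have identical costs, normalized so that $\beta=C_i''=1$.

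All lines have the same ratio $\chi=\cot\varphi>0$, and all operating angles across lines are at most $\gamma\in(0,\varphi)$. Both $\chi$ and $\gamma$ may be arbitrarily small. By (1), an increment of power that enters a line at the end leading by the angle $x$ arrives at the other end multiplied by

$$\kappa(x)=\frac{\sin(\varphi-x)}{\sin(\varphi+x)}=\frac{1-\chi\tan x}{1+\chi\tan x}.$$

Put $\rho=1/\kappa(\gamma)>1$. As $x$ ranges over $[0,\gamma]$, $\kappa(x)$ ranges over $[1/\rho,1]$.

### A. Centralized Linear Control

Consider two sources joined by one line, with primary dynamics

$$\dot\theta_i=F_i(s)\eta_i-p_i,\qquad F_i(s)=\frac{1+b_is}{(1+s)^2},\qquad b_i\in\mathbb R.\tag{5}$$

These are general sources, and every such primary layer is exponentially stable.

**Theorem III.1 (No Universal Linear Secondary Controller).** *Let $\eta=K_\omega(s)\dot\theta+K_p(s)p$ be a real, proper, rational controller. Suppose that its closed loop with (5) has no positive real eigenvalue for any $b_1,b_2$, any line admittance, and any operating angle in $[0,\gamma]$. Then one row of $[K_\omega\ K_p]$ vanishes. In particular, the controller cannot both restore the frequency and share the load after every load step.*

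*Proof.* The network gives $p_1=w(\theta_1-\theta_2)$ and $p_2=-\kappa p_1$, where $w>0$ and $\kappa\in[1/\rho,1]$ are arbitrary. Fix $s>0$ that is not a pole of the controller, and consider signals proportional to $e^{st}$. With $v_i=F_i(s)\eta_i$ and $W=K_p-K_\omega$, we have $\dot\theta=v-p$ and $\eta=Hv$, where

$$H=K_\omega+\frac{w}{s+w(1+\kappa)}\,W\begin{bmatrix}1\\-\kappa\end{bmatrix}\begin{bmatrix}1&-1\end{bmatrix}.$$

Since $s$ is not an eigenvalue,

$$1-H_{11}F_1-H_{22}F_2+F_1F_2\det H\ne0.$$

The values $F_1(s)$ and $F_2(s)$ are arbitrary real numbers. A nonconstant polynomial that is affine in each variable has a real zero, so $H_{11}=H_{22}=\det H=0$.

Varying $w$ shows that $K_\omega$ has zero diagonal and that $W_{i1}=\kappa W_{i2}$ for $i=1,2$. Varying $\kappa$ gives $W=0$. Then $\det H=0$ forces one off-diagonal entry of $K_\omega=K_p$ to vanish identically, and with it a whole row.

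Say row $i$ vanishes. After a load step from rest, $\eta_i=0$ and $\dot\theta_i=-p_i$. Sharing an equal step at both buses requires $p_i\ne0$ in steady state, so the frequency is not restored. ∎

Losses are essential here. If $\kappa=1$, then $p_1+p_2$ equals the load step. The controller $\eta_1=\eta_2=(p_1+p_2)/2$ then closes no loop and works for all $b_1,b_2$.

### B. Distributed Linear Control

We now remove all uncertainty from the sources. Let $n$ identical ideal inverters, indexed by $\mathbb Z_n$, communicate on a ring and run

$$\begin{bmatrix}\dot x_i(t)\\\dot\theta_i(t)\end{bmatrix}=\sum_{k=-1}^{1}A_k\begin{bmatrix}x_{i+k}(t-|k|\tau_h)\\p_{i+k}(t-|k|\tau_h)\end{bmatrix}.\tag{6}$$

The state $x_i$ has any finite dimension. The real matrices $A_k$ and the hop delay $\tau_h\ge0$ do not depend on $n$. The primary law is part of the design. DAPI control is the case

$$\dot\theta_i=\eta_i-p_i,\qquad\dot\eta_i=-k_I\dot\theta_i-k_C\sum_{j=i\pm1}\bigl(\eta_i(t)-\eta_j(t-\tau_h)\bigr).\tag{7}$$

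**Definition 2 (Nominal Correctness).** A *parallel network* joins the inverters to one load bus by identical lossless lines, so that $p=a(I-\mathbf 1\mathbf 1^{\mathsf T}/n)\theta+\ell\mathbf 1$ with $a>0$ and load $\ell$. The controller (6) is *nominally correct* if, on every parallel network:

- the closed loop has no eigenvalue with positive real part;
- starting from rest, after any step in $\ell$ and any jump of the angles, all $\dot\theta_i$ and $p_i-p_j$ decay exponentially.

Delay-free DAPI is nominally correct for all positive gains [1], [2].

**Theorem III.2 (Failure of Size-Independent Linear Control).** *Fix $\chi>0$ and $\gamma\in(0,\varphi)$, and let (6) be nominally correct. For every sufficiently large $n$ there is a radial network with $n$ inverters and ratio $\chi$ on every line, with a dispatch point whose line angles are at most $\gamma$, at which the linearized closed loop has a positive real eigenvalue.*

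Droop alone is stable on this network. We prepare the proof with two lemmas. The first builds a network around a prescribed mode.

**Lemma III.3 (Realization by a Radial Network).** *Let $p,\theta\in\mathbb R^n$ with all $p_i\neq0$. Suppose that the inverters are split into two groups, in each of which*

*(a) both signs of $p$ occur, and $\theta_i>\theta_j$ whenever $p_i>0>p_j$;*

*(b) the sums $P^\pm$ of $|p_i|$ over the positive and negative entries satisfy $1/\rho<P^+/P^-<\rho$.*

*Then $J\theta=p$ for some radial network with ratio $\chi$, at a dispatch point with line angles at most $\gamma$.*

*Proof.* Take unit magnitudes. Connect each group to its own load bus, called its hub, and join the hubs by a tie line. Give both hubs the operating angle $0$, and give inverter $i$ an operating angle $x_i\in[0,\gamma]$.

By (a), we can choose hub deviations $h_1,h_2$ such that $\theta_i-h_g$ has the sign of $p_i$ for each $i$ in group $g$. For any $x_i$, there is then a positive impedance magnitude $|z_i|$ with

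$$|z_i|^{-1}\sin(\varphi+x_i)(\theta_i-h_g)=p_i.$$

Let $w>0$ be the sensitivity of the tie line. The linearized hub equations read

$$\sum_{i\in\text{group }1}\kappa(x_i)p_i=w(h_1-h_2)=-\sum_{i\in\text{group }2}\kappa(x_i)p_i.\tag{8}$$

As the $x_i$ vary, each sum covers the interval $[P^+/\rho-P^-,\,P^+-P^-/\rho]$. By (b), this interval contains zero in its interior, so (8) is solvable for small $w$.

Finally, choose the demands $d_i$ so that the hubs balance and all inverters generate the same prescribed power. The demands do not affect $J$. ∎

For a real summable sequence $(g_k)_{k\in\mathbb Z}$, write $(Gp)_i=\sum_kg_kp_{i+k}$ and $\hat g(\psi)=\sum_kg_ke^{\sqrt{-1}k\psi}$. Vectors in $\mathbb R^n$ are extended periodically.

**Lemma III.4 (Construction of an Unstable Mode).** *There is an odd $N$, depending only on $\rho$, such that for each $M\ge1$ there are $c\in(0,1)$ and $n_0$ with the following property. Let $n\ge n_0$ and $s>0$, and suppose that*

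$$\min_{0<j<N}|\hat g(2\pi j/N)|\ge\frac1M,\qquad|\hat g(0)|\le c,\qquad\sum_k|g_k|\min\Bigl\{1,\frac{|k|}n\Bigr\}\le c.\tag{9}$$

*Then some network as in Lemma III.3 admits $\theta\ne0$ with $s\theta=-GJ\theta$.*

*Proof.* Choose an integer $l\ge1$ with $(l+1)/l<\rho$, and put $N=2l+1$. Let $\xi$ be an $N$-periodic sequence equal to $-(l+1)$ on $l$ residues and to $l$ on the others. It has mean zero. By (9) and the discrete Fourier transform, $Gu=\xi$ has a real $N$-periodic solution with $|u|\le MN^2$.

Let $\sigma\in(0,1/2)$ be a constant to be fixed, and put $\epsilon=\sigma/(MN^2)$. Let $\phi(t)$ be the function $\sigma^{-1}\sin\bigl(2\pi(t+\tfrac14)/n\bigr)$ clipped to $[-1,1]$. It is nonzero at the integers. Define

$$p_i=\phi(i)(1+\epsilon u_i)\quad(0\le i<n),\qquad\theta=-Gp/s.$$

For $0\le i<n$ and all $k$,

$$|p_{i+k}-\phi(i)(1+\epsilon u_{i+k})|\le\frac{4\pi}\sigma\min\Bigl\{1,\frac{|k|}n\Bigr\}.$$

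If $0\le i+k<n$, this follows from $|\phi|\le1$ and the Lipschitz constant $2\pi/(\sigma n)$ of $\phi$. Otherwise $\phi$ vanishes somewhere between $i$ and $i+k$, so $|\phi(i)|+|\phi(i+k)|\le2\pi|k|/(\sigma n)$, and the same bound follows.

Since $G(\mathbf 1+\epsilon u)=\hat g(0)\mathbf 1+\epsilon\xi$, we obtain

$$|(Gp)_i-\epsilon\,\phi(i)\xi_i|\le c\,(1+4\pi/\sigma)<\epsilon/2,\tag{10}$$

where the last inequality fixes $c$ in terms of $\sigma$, $M$, and $N$.

Define

$$L^\pm=\{i:\phi(i)=\pm1,\ \xi_i=-(l+1)\},\qquad R^\pm=\{i:\pm\phi(i)>0\}\setminus L^\pm.$$

The superscript is the sign of $p$. The product $\phi(i)\xi_i$ equals $-(l+1)$ on $L^+$ and is at least $-l$ on $R^-$. It is at most $l$ on $R^+$ and equals $l+1$ on $L^-$. By (10), the groups $L^+\cup R^-$ and $R^+\cup L^-$ satisfy condition (a) of Lemma III.3.

We have $|\epsilon u|\le\sigma$, and $|\phi(i)|=1$ outside two arcs containing at most $\sigma n+2$ indices. Therefore

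$$\frac2n\sum_{L^\pm}|p_i|=\frac lN+O\Bigl(\sigma+\frac Nn\Bigr),\qquad\frac2n\sum_{R^\pm}|p_i|=\frac{l+1}N+O\Bigl(\sigma+\frac Nn\Bigr),$$

with absolute constants. Condition (b) holds once $\sigma$ is small and $n_0$ is large, both depending only on $\rho$. Lemma III.3 gives $J\theta=p\ne0$, and hence $s\theta=-GJ\theta$. ∎

*Proof of Theorem III.2.* Partition the symbol of (6) as

$$\sum_kA_ke^{\sqrt{-1}k\psi-s|k|\tau_h}=\begin{bmatrix}A^{xx}&A^{xp}\\A^{\theta x}&A^{\theta p}\end{bmatrix}.$$

On a parallel network, the spatial mode $\psi=2\pi j/n$, $0<j<n$, has the characteristic function

$$\det\begin{bmatrix}sI-A^{xx}&-aA^{xp}\\-A^{\theta x}&s-aA^{\theta p}\end{bmatrix}.$$

At $a=0$ this equals $s\det(sI-A^{xx})$. Suppose that $sI-A^{xx}$ were singular for some $s>0$ and some $\psi$. By Hurwitz's theorem, a nearby mode would be unstable for small $a$, contradicting nominal correctness. Hence

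$$\hat g(s,\psi)=-A^{\theta p}-A^{\theta x}(sI-A^{xx})^{-1}A^{xp}$$

is smooth in $\psi$ for each $s>0$. Its Fourier coefficients $g_k(s)$ are real and summable, and the controller has the response $\dot\theta=-Gp\,e^{st}$ to the input $p\,e^{st}$.

Now apply Definition 2 with $N$ inverters and $a=1$. After a unit load step, the frequency has Laplace transform $-\hat g(s,0)/s$. After a unit jump in the angle mode $\psi=2\pi j/N$, $0<j<N$, that mode has transform $1/(s+\hat g(s,\psi))$. Both signals decay exponentially, so both transforms are bounded as $s\downarrow0$.

Thus $\hat g(s,0)\to0$, while the first inequality in (9) holds with one $M$ for all small $s$. Fix $s>0$ so small that the second holds too. The third holds for all large $n$ by dominated convergence. Lemma III.4 then gives a closed-loop solution proportional to $e^{st}$. ∎

**Remark 2 (Rotated Measurements).** Rotating the power measurements for a nominal line angle $\varphi_0$, as in [1], replaces $\varphi$ by $\varphi+\pi/2-\varphi_0$. Theorem III.2 therefore applies whenever the lines are slightly more resistive than assumed. The continuity argument of [1] is valid for each fixed network, but its tolerance is not uniform over networks.

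### C. The Cost of Retuning

Now let the controller depend on $n$. We describe it by impulse responses from $p_{i+k}$ to $-\dot\theta_i$, $k\in\mathbb Z$, that are the same for all $i$ and have transforms $g_k(s)$. We say that it has *gain $M$ and time scale $T$* if:

- the $k$th response vanishes before time $|k|\tau_h$;
- the total variations of the responses, as measures, sum to at most $M$;
- for $0<s\le1/T$, we have $|\hat g(s,0)|\le MsT$ and $\min_{0<j<N}|\hat g(s,2\pi j/N)|\ge1/M$.

The last condition says that, beyond the time scale $T$, a common load causes little frequency error while local imbalances are still opposed.

**Corollary III.5 (Lower Bound on the Time Scale).** *Let $\tau_h>0$, $M\ge1$, and $n\ge n_0$. If a controller with gain $M$ and time scale $T$ yields no positive real eigenvalue on any network as in Theorem III.2, then $T>(c/M)^2\,n\tau_h$.*

*Proof.* At $s=c/(MT)$, the first two inequalities in (9) hold. Moreover,

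$$\sum_k|k||g_k(s)|\le M\max_k|k|e^{-s|k|\tau_h}\le\frac M{s\tau_h}.$$

If $T\le(c/M)^2n\tau_h$, the third inequality holds as well, and Lemma III.4 applies. ∎

No such bound exists without losses. The controller (7) has a gain and time scale independent of $n$. For symmetric $J$, the functional

$$\tfrac12\theta^{\mathsf T}J\theta+\frac1{2k_I}\sum_i\Bigl(\eta_i^2+2k_C\int_{t-\tau_h}^t\eta_i^2\Bigr)$$

is nonincreasing along (7), which excludes growing modes.

## IV. Secondary Control by Unanimity

### A. Bounds on the Price

Linear estimates of the price need weights that depend on the unknown losses. The following bounds need none. From now on, $K=0$ in the decoupled model, and $K$ is any number greater than $K^*$ in the coupled model.

**Lemma IV.1 (Price Bracket).** *Consider a regular dispatch point with price $\lambda$. Then*

$$\min_{i\in\mathcal V_I}\bigl(m_i-K|r_i|\bigr)\le\lambda\le\max_{i\in\mathcal V_I}\bigl(m_i+K|r_i|\bigr)\tag{11}$$

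*at every solution of the load equations that lies in $\Delta$ (decoupled model) or near the dispatch point (coupled model).*

*In the decoupled model, the maximum of $\theta-\theta^*$ over all buses is attained at a source, and $m_i\ge\lambda$ at every source attaining it. The symmetric statement holds for the minimum.*

*Proof.* In the decoupled model, let $S$ be the set of buses at which $\theta-\theta^*$ is maximal. For $i\in S$ and each neighbor $j$, we have $\theta_i-\theta_j\ge\theta_i^*-\theta_j^*$. Hence $P_{{\rm e},i}(\theta)\ge P_{{\rm e},i}(\theta^*)$, strictly if some neighbor lies outside $S$. A load bus in $S$ therefore has all its neighbors in $S$. By connectivity, $S$ contains a source, and every source in $S$ has $m_i\ge\lambda$. The minimum is treated in the same way.

In the coupled model, a nearby solution of the load equations solves (3) with $\nu=\lambda$, $\varepsilon=m-\lambda\mathbf 1$, and $\zeta=r$. By local uniqueness, $\Lambda(\varepsilon,\zeta)=\lambda=\Lambda(0,0)$. Near the origin,

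$$\frac{\partial\Lambda}{\partial\varepsilon_i}<0,\qquad\Bigl|\frac{\partial\Lambda}{\partial\zeta_i}\Bigr|<K\Bigl|\frac{\partial\Lambda}{\partial\varepsilon_i}\Bigr|.$$

If $\varepsilon_i>K|\zeta_i|$ for all $i$, then $\Lambda$ decreases strictly along the segment from the origin to $(\varepsilon,\zeta)$, a contradiction. The case $\varepsilon_i<-K|\zeta_i|$ for all $i$ is symmetric. ∎

### B. The Unanimity Controller

The sources work in rounds $k=0,1,\dots$, without a common clock. Source $i$ starts round $k$ at time $t_i^k\ge0$ and proceeds as follows.

1. It reports its current $\eta_i$, together with the minimum of $m_i-K|r_i|$ and the maximum of $m_i+K|r_i|$ over the window $[t_i^{k-1},t_i^k]$. In round $0$, it reports $-\infty$ and $+\infty$ for these two values.
2. It waits until it knows the largest reported input $\hat q_k$, the smallest reported minimum $\underline m_k$, and the largest reported maximum $\overline m_k$. This instant is $t_i^{k+1}$.
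3. It sets its input to

$$q_{k+1}=\min\bigl\{\max\{\hat q_k,\underline m_k\},\,\overline m_k\bigr\}\tag{12}$$

and starts the next round.

Round $0$ makes the inputs agree, so $\hat q_k=q_k$ for $k\ge1$. After that, the input rises only if every source stayed above it throughout its window, and falls only if every source stayed below it.

On any communication tree, step 2 is the standard saturation procedure [17]. A source sends a neighbor the extrema of its own report and of the reports from its other neighbors, as soon as those have arrived. It finishes when it has heard from all neighbors. Each link carries three numbers per direction and round. Delivery must be reliable and in order, but no identifiers, leader, network size, or delay bound are needed.

Put $T_k=\max_it_i^k$ and $T_{-1}=0$. Nobody finishes a round before everybody has started it, so

$$T_{k-1}\le t_i^k\le T_k.\tag{13}$$

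A *schedule* is any family of finite times that satisfies (13) and $T_k\to\infty$. It is *$\tau$-bounded* if $T_k-T_{k-1}\le\tau$ for all $k\ge0$. On a tree, once all sources have started, a round lasts at most the diameter times the largest hop delay. By (13),

$$\eta_i(t)\in\{q_k,q_{k+1}\}\qquad\text{for }T_k\le t<T_{k+1},\ k\ge1.\tag{14}$$

**Lemma IV.2 (Monotone Approach to the Price).** *Let $k\ge1$, and suppose that (11) holds at time $T_{k-1}$. Then $q_{k+1}$ lies between $q_k$ and $\lambda$, and*

$$|q_{k+1}-\lambda|\le\max_i\max_{[T_{k-2},T_k]}\bigl(|m_i-\lambda|+K|r_i|\bigr).\tag{15}$$

*Proof.* By (13), every window of round $k$ contains the instant $T_{k-1}$ and lies in $[T_{k-2},T_k]$. Thus $\lambda\in[\underline m_k,\overline m_k]$. Both claims follow because (12) projects $q_k$ onto this interval. ∎

The lemma uses no property of the source dynamics. Whatever transients an update excites, they cannot move the input away from the price as long as (11) holds.

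### C. Equivalence of Primary and Secondary Stability

**Theorem IV.3 (Stability of Unanimity Control).** *Consider a connected lossy network with general sources and a regular dispatch point. Let $K=0$ in the decoupled model, or $K>K^*$ in the coupled model. Then (i) and (ii) are equivalent:*

*(i) **Primary stability:** the equilibrium $y^*$ of (4) with $\eta=\lambda\mathbf 1$ is locally exponentially stable.*

*(ii) **Closed-loop stability for all delays:** there are a neighborhood of $(y^*,\lambda\mathbf 1)$ and a constant $c_0$ such that, for every $\tau>0$ and every $\tau$-bounded schedule, all solutions of (4), (12) starting in that neighborhood satisfy*

$$|y(t)-y^*|+|\eta(t)-\lambda\mathbf 1|\le c_0\,e^{-t/(c_0(1+\tau))}\bigl(|y(0)-y^*|+|\eta(0)-\lambda\mathbf 1|\bigr).$$

*If (i) holds, then $\dot\theta_i\to0$ and $m_i\to\lambda$ from such a neighborhood for every schedule, bounded or not.*

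*Proof.* **(ii) ⟹ (i).** Start near $y^*$ with $\eta(0)=\lambda\mathbf 1$. The solution stays where (11) holds, so $\eta\equiv\lambda\mathbf 1$ by Lemma IV.2. The closed loop then coincides with the primary layer.

**(i) ⟹ (ii).** The matrix $A=\partial_yf(y^*,\lambda\mathbf 1)$ is Hurwitz. For $q$ near $\lambda$, system (4) with $\eta=q\mathbf 1$ therefore has an equilibrium $y^*(q)$ that depends smoothly on $q$. It is a synchronized steady state, so $r=0$ there, and all $m_i$ are equal by (2). By (11),

$$m(y^*(q))=\lambda\mathbf 1,\qquad r(y^*(q))=0.\tag{16}$$

On a small convex neighborhood $U$ of $(y^*,\lambda\mathbf 1)$, the field $f(y,\eta)$ differs from $A(y-y^*(q))$ by an arbitrarily small multiple of $|y-y^*(q)|$ plus a bounded multiple of $|\eta-q\mathbf 1|$. A quadratic Lyapunov function for $A$ gives $c_1,\alpha>0$ such that

$$|y(t)-y^*(q)|\le c_1e^{-\alpha(t-t_0)}|y(t_0)-y^*(q)|+c_1\sup_{[t_0,t)}|\eta-q\mathbf 1|\tag{17}$$

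for all $q$ near $\lambda$, as long as the solution stays in $U$. Shrink $U$ so that (11) holds on it.

*Step 1: Boundedness.* While the solution stays in $U$, Lemma IV.2 gives $|\eta(t)-\lambda\mathbf 1|\le|\eta(0)-\lambda\mathbf 1|$. By (17) with $q=\lambda$, solutions starting in a smaller neighborhood never leave $U$. This neighborhood does not depend on the schedule.

*Step 2: Convergence.* The sequence $q_k$ is monotone and bounded, so it has a limit $q_\infty$. By (14) and (17), $y\to y^*(q_\infty)$. By (16), the right side of (15) tends to zero, so $q_\infty=\lambda$. This proves the last claim of the theorem.

*Step 3: Rate.* Let the schedule be $\tau$-bounded. For $T_k\le t<T_{k+1}$ and $k\ge1$, put $e(t)=|q_k-\lambda|$ and $Y(t)=|y(t)-y^*|$. The function $e$ is nonincreasing and bounds $|\eta-\lambda\mathbf 1|$.

Fix $t_0\ge T_1$ and let $t_1=t_0+5\tau+H$, with $H>0$ to be chosen. Write $\epsilon=e^{-\alpha H}$, $e_j=e(t_j)$, and $Y_j=Y(t_j)$. Let $k$ satisfy $T_k\le t_1<T_{k+1}$. Monotonicity and (14) give

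$$|\eta(t)-q_k\mathbf 1|\le e_0-e_1\qquad\text{for }t_0\le t<T_k.$$

Since $T_{k-3}\ge t_1-4\tau\ge t_0+H$, estimate (17) with $q=q_k$ yields

$$|y(t)-y^*(q_k)|\le c_1\epsilon\,|y(t_0)-y^*(q_k)|+c_1(e_0-e_1)\qquad\text{on }[T_{k-3},T_{k-1}].$$

Now use (16), the Lipschitz continuity of $m$, $r$, and $y^*(\cdot)$, and (15) for round $k-1$. We obtain

$$e_1\le b\bigl(e_0-e_1+\epsilon(Y_0+e_0)\bigr),$$

where $b$ is independent of $H$, $\tau$, and the schedule. Solving for $e_1$, and using (17) with $q=\lambda$, gives

$$\begin{bmatrix}Y_1\\e_1\end{bmatrix}\le\begin{bmatrix}c_1\epsilon&c_1\\\epsilon&\frac b{1+b}+\epsilon\end{bmatrix}\begin{bmatrix}Y_0\\e_0\end{bmatrix}.$$

At $\epsilon=0$, this nonnegative matrix has spectral radius $b/(1+b)$, which is less than one however large $b$ is. Fix $H$, independently of $\tau$, so that the spectral radius is still less than one.

Iterate from $t_0=T_1\le2\tau$. Before $T_1$ and between iterates, bound the solution by (17) with $q=\lambda$. This gives (ii). ∎

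**Remark 3 (Speed and Varying Loads).** If $m=\lambda\mathbf 1$ and $r=0$ from some instant on, then (15) gives $\eta=\lambda\mathbf 1$ within time $4\tau$. On a ring with one link unused, this is at most $4n\tau_h$, the same order as the bound for linear controllers in Corollary III.5.

Suppose that the loads vary and that (11) holds with a moving price $\lambda(t)$. With $\lambda_k=\lambda(T_{k-1})$, the projection (12) satisfies $|q_{k+1}-q_k|=|q_k-\lambda_k|-|q_{k+1}-\lambda_k|$. Summing shows that the total variation of $q_k$ is at most its initial error plus the total variation of the price.

### D. Region of Attraction

**Theorem IV.4 (Large-Signal Convergence).** *Consider the decoupled model with ideal inverters (2), a dispatch point $\theta^*\in\Delta$, and a $\tau$-bounded schedule. Let $\eta(0)=q_1\mathbf 1$, and let $\theta(0)$ satisfy the load equations and*

$$\Gamma:=\operatorname{osc}(\theta(0)-\theta^*)+\tau\beta|q_1-\lambda|<\min_{i\sim j}\bigl(\varphi_{ij}-|\theta_i^*-\theta_j^*|\bigr).\tag{18}$$

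*Then the solution of (2), (12) exists for all time, and every line angle stays within $\Gamma$ of its value at $\theta^*$. Moreover, $\operatorname{osc}(\theta-\theta^*)\to0$, $\dot\theta_i\to0$, and $m_i\to\lambda$.*

The quantity $\beta|q_1-\lambda|$ is the frequency error that droop alone would leave. Condition (18) contains no constant that depends on the size or the connectivity of the network.

*Proof.* Put $\delta=\theta-\theta^*$, and consider the maximal interval on which the solution exists in $\Delta$. By Lemma IV.1 and (2), for almost all $t$,

$$\frac d{dt}\max_i\delta_i\le\beta\bigl(\max_i\eta_i-\lambda\bigr),\qquad\frac d{dt}\min_i\delta_i\ge\beta\bigl(\min_i\eta_i-\lambda\bigr).$$

By (14) and Lemma IV.2,

$$\int\operatorname{osc}\eta\,dt\le\tau\sum_k|q_{k+1}-q_k|\le\tau|q_1-\lambda|.$$

Hence $\operatorname{osc}\delta\le\Gamma$. Modulo rotation, the solution remains in a compact subset of $\Delta$, on which the load equations are regular. It therefore exists for all time.

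Average the Jacobian of (1) along the segment from $\theta^*$ to $\theta(t)$, eliminate the load buses, and apply the mean value theorem to each $C_i'$. The source components of $\delta$ then satisfy

$$\dot\delta_I=-\mathcal L(t)\delta_I+\beta(\eta-\lambda\mathbf 1).$$

Here $\mathcal L(t)$ is a continuous Laplacian on a fixed strongly connected digraph. By compactness, its weights are bounded above and away from zero. For such Laplacians, the homogeneous system contracts $\operatorname{osc}$ uniformly and exponentially [18].

Since $\operatorname{osc}\eta\to0$, variation of constants gives $\operatorname{osc}\delta_I\to0$. Lemma IV.1 extends this to all buses, so $m\to\lambda\mathbf 1$. Finally, (15) gives $q_k\to\lambda$, and (2) gives $\dot\theta_i\to0$. ∎

## V. Case Study

The following example can be checked by hand. Six identical inverters run delay-free DAPI control, $\dot\theta=\eta-p$ and $\dot\eta=-\dot\theta-L\eta$. The communication Laplacian $L$ has the triangles $\{1,2,3\}$ and $\{4,5,6\}$ with unit weights, and the links $\{i,i+3\}$ with weight $0.01$. Take $s=0.01$ and

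$$p=(0.8,\ 1.1,\ 1.1,\ -0.8,\ -1.1,\ -1.1).$$

This vector is a sum of eigenvectors of $L$ for the eigenvalues $0.02$ and $3.02$. On these, $G=(sI+L)((s+1)I+L)^{-1}$ has the gains $3/103$ and $303/403$. Hence

$$\theta=-Gp/s\approx(12.12,\ -10.43,\ -10.43,\ -12.12,\ 10.43,\ 10.43).$$

Let $\chi=2$ and $\tan\gamma=1/4$, so that $\rho=3$. The groups $\{1,5,6\}$ and $\{2,3,4\}$ satisfy Lemma III.3. Operate the lines of inverters $1$ and $4$ at angle zero and the other inverter lines at $\gamma\approx14^\circ$. With $h_1=-h_2=11.28$, equation (8) holds for $w\approx0.003$.

On this network DAPI has the eigenvalue $+0.01$, although droop alone is stable. The unanimity controller converges on the same network, over any spanning tree of the same communication graph, whenever $\Gamma<\arctan(2/9)\approx12.5^\circ$.

## VI. Conclusions

The equivalence of primary and secondary stability found in [1] extends to lossy meshed networks, general source dynamics, and delayed communication, once averaging is replaced by the unanimity rule. Linear time-invariant feedback cannot give it for all source dynamics. For ideal inverters on a ring, size-independent linear feedback cannot give it for all networks.

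The results have several limits.

- The destabilizing networks are worst cases. They have a weak tie line, their electrical groups are interleaved along the communication ring, and the constructed mode may grow slowly.
- Theorem IV.3 is local, assumes phasor network equations, and requires an upper bound on $K^*$ when voltages vary.
- The controller equalizes marginal costs. It neither learns penalty factors nor enforces active limits.
- A source that stops reporting halts the updates until it is removed from the tree.

Extending the bracket (11) to saturated sources and congested lines is the natural next problem.
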